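# Sharp two-sided bounds on the maximum delay margin by analytic interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh, Karlsson and Lindquist bound the maximum delay margin $\tau_{\max}$ from below by a Pick matrix test with a constant shift of the complementary sensitivity function $T$. We prove a converse to their result and give a new test of guaranteed accuracy. We treat scalar plants with a coprime factorization and finitely many unstable poles, not all at the origin. Dead time and other infinite-dimensional dynamics are allowed. The unshifted test underestimates $\tau_{\max}$ by a factor of at most $6$. This constant is sharp, and optimizing over real shifts does not bring the worst case below $5.1$. Shifting $sT$ instead of $T$ gives a family of two-sided bounds whose constants are optimal when complex plants are admitted. One of them is $2\le\tau_{\max}\inf\|sT\|_\infty\le2\pi$, and another determines $\tau_{\max}$ within a factor $1.35$. If the unstable poles are simple and off the imaginary axis, each bound comes from one explicit Pick matrix.

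## I. Introduction

An unstable plant under linear time invariant (LTI) feedback can in general tolerate only a limited uncertainty in the loop delay. The maximum delay margin $\tau_{\max}$ is the supremum of all $\tau$ such that one LTI controller stabilizes the plant for every constant delay in $[0,\tau]$.

Upper bounds on $\tau_{\max}$ were found by Middleton and Miller [5] and refined by Ju and Zhang [6], [7]. Qi, Zhu and Chen [4] obtained lower bounds from the small gain theorem and interpolation with rational weights. Ringh, Karlsson and Lindquist [1] removed the rational approximation and introduced a constant shift, which they later allowed to depend on frequency [2], [3]. A frequency-dependent shift can get arbitrarily close to $\tau_{\max}$, but the proof of this in [2] starts from a nearly optimal controller, and in practice the shift is chosen heuristically. In [8], upper and lower bounds for plants of finite order are computed by conformal mapping and interpolation. According to its abstract, their closeness is illustrated by examples.

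The present paper asks how accurately a single Pick test can determine $\tau_{\max}$, uniformly over all plants. We know of no earlier bound on this worst-case ratio. For the unshifted test of [1] we show that it is exactly $6$. We then give a test, free of tuning and numerical integration, for which it is below $1.35$. The constants do not depend on the number or location of the poles and zeros. The results cover irrational plants with finitely many unstable poles, and hence also delay intervals $[h,h+\tau]$ with $h>0$.

Two ideas are borrowed. Replacing the delay by a function whose phase lag it dominates comes from [5]. Opening a slit by a square root comes from the solution of the gain and phase margin problems [9], [10], and conformal maps are applied to delays in [8]. What is new here is a pair of plant-independent transformations of $T$ that give the optimal constants.

Section II states the problem and recalls earlier bounds, and Section III states the results. The lower bound is proved in Section IV and the upper bound in Section V. Section VI treats sharpness and the comparison with [1]. Sections VII–IX contain an example, remarks on implementation, and conclusions. Auxiliary proofs are in the appendix.

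## II. The delay margin problem

Let $\mathcal H_\infty$ be the algebra of bounded analytic functions on the open right half plane $\mathbb C_+$, with norm $\|\cdot\|$. A *unit* is an element bounded away from zero in $\mathbb C_+$. Complex coefficients are allowed, and Section VIII shows that real plants need only real controllers.

**Standing assumption.** The plant is $P=N/M$, where $N,M\in\mathcal H_\infty$ are coprime, that is, $MX+NY=1$ for some $X,Y\in\mathcal H_\infty$. The function $M$ is rational, $M(\infty)\neq0$, and $M$ has a zero in $\bar{\mathbb C}_+\setminus\{0\}$.

The zeros of $M$ in $\bar{\mathbb C}_+$ are the unstable poles. For $t\geq0$ the plant $Pe^{-ts}$ satisfies the same assumption, with numerator $Ne^{-ts}$.

Every stabilizing controller has a coprime factorization $K=Y/X$, and a controller so factored stabilizes $P$ if and only if $MX+NY$ is a unit [11]. The complementary sensitivity function $T=PK/(1+PK)$ therefore lies in
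$$\mathcal T(P):=\{T:\ T\in N\mathcal H_\infty,\ 1-T\in M\mathcal H_\infty\}.$$
The controller also stabilizes $Pe^{-ts}$ if and only if
$$D_t:=1+T(e^{-ts}-1)\tag{1}$$
is a unit. We say that $T\in\mathcal T(P)$ *tolerates* $\tau$ if this holds for all $t\in[0,\tau]$. Then $\tau_{\max}$ is the supremum of the tolerated values.

We shall use two elementary facts.

**(F1)** Let $F_\lambda$, $0\le\lambda\le1$, be a norm-continuous path in $\mathcal H_\infty$ with $F_0=1$. If $|F_\lambda|\ge\epsilon>0$ a.e. on $i\mathbb R$ for all $\lambda$, then $|F_\lambda|\geq\epsilon$ in $\mathbb C_+$. Indeed, a unit on the path has an inverse of norm at most $1/\epsilon$, so every function at distance less than $\epsilon$ from it is also a unit.

**(F2)** If $F/(1+s)\in\mathcal H_\infty$ and $F$ has bounded boundary values, then $F\in\mathcal H_\infty$. To see this, apply the maximum principle to $F/(1+\epsilon s)$ and let $\epsilon\to0$.

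### A. Earlier upper bounds

It is shown in [5] that a real unstable pole $p$ forces $\tau_{\max}\le2/p$, and that any unstable pole $p\ne0$ forces $\tau_{\max}\le2\pi/|p|$. A real zero $z>p$ improves the first bound to $2/p-2/z$. Such bounds use only a few of the poles and zeros.

### B. Earlier lower bounds

For a real shift $w_0<1/2$, put $\rho=1/2-w_0$. The weight of [1] is given by
$$\phi_\tau(\omega)^{-2}=\rho^2+y_\tau(\omega)^2,\qquad
y_\tau(\omega)=\begin{cases}\frac12\cot(|\omega|\tau/2),&|\omega|\tau\le\pi,\\ 0,&|\omega|\tau>\pi.\end{cases}\tag{2}$$
It is nondecreasing in $\tau$, and $y_\tau(\omega)\le1/(\tau|\omega|)$. Let $W_\tau$ be the outer function with modulus $\phi_\tau$. Let $\bar\tau(w_0)$ be the supremum of all $\tau$ such that
$$\|(T-w_0)W_\tau\|<1\quad\text{for some }T\in\mathcal T(P).\tag{3}$$
The main result of [1] is that, for rational plants, $\bar\tau(w_0)$ is a lower bound on $\tau_{\max}$ that can be computed from a Pick matrix.

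That matrix ignores zeros of $P$ on $i\mathbb R\cup\{\infty\}$. For $w_0=0$ this makes no difference, by the proof of Proposition 3 below with $O=W_\tau N/\Theta$. We use nonzero shifts only for plants without such zeros.

## III. Two-sided bounds using a shift of $sT$

For $0\le c<1$, put $b=\sqrt{1-c^2}$ and $\mathbb D_c:=\{x:|x|\le|1-cx|\}$. This is the disc with diameter $[-1/(1-c),\,1/(1+c)]$, and it is the image of the closed unit disc under $f\mapsto f/(1+cf)$. Define
$$\mu_c=\mu_c(P):=\inf\{\gamma>0:\ \text{some }T\in\mathcal T(P)\text{ has }sT(s)\in\gamma\mathbb D_c\text{ for all }s\in\mathbb C_+\}.$$
In particular $\mu_0=\inf\|sT\|$. We have $\mu_c>0$, since $sT(s)\to p$ at each unstable pole $p$. We have $\mu_c<\infty$, since multiplication by the strictly proper function $1-M/M(\infty)$ preserves $\mathcal T(P)$. A positive $\gamma$ exceeds $\mu_c$ if and only if, for some $T\in\mathcal T(P)$,
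$$f:=\frac{sT}{\gamma-csT}\quad\text{satisfies}\quad\|f\|<1.\tag{4}$$

Finally, set
$$\alpha(c):=\inf_{0<\psi<\pi}\frac{2\psi(1+c\cos\psi)}{\sin\psi},\qquad \beta(c):=\max\{4,\,2\pi b\}.\tag{5}$$

**Theorem 1.** *Under the standing assumption, for every $c\in[0,1)$,*
$$\frac{\alpha(c)}{\mu_c}\le\tau_{\max}\le\frac{\beta(c)}{\mu_c}.\tag{6}$$
*For each $c$, neither constant can be improved. Real rational plants show this for $\beta(c)$, and for $\alpha(c)$ when $c\le1/2$. When $c>1/2$, the constant $\alpha(c)$ is attained by a first-order plant with a nonreal pole.*

Let $c_*:=\sqrt{1-4/\pi^2}=0.7711\ldots$. By Lemma 9 in the appendix, $\alpha(c)=2(1+c)$ for $c\le1/2$, and $\alpha(c_*)>2.966$. Hence
$$\frac2{\mu_0}\le\tau_{\max}\le\frac{2\pi}{\mu_0},\qquad\qquad \frac{2.966}{\mu_{c_*}}\le\tau_{\max}\le\frac4{\mu_{c_*}}.\tag{7}$$
The first lower bound doubles the small gain bound $1/\mu_0$. In the second pair, the ratio of the two bounds is less than $1.35$.

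The next theorem is the converse to the result of [1].

**Theorem 2.** *Under the standing assumption,*
$$\bar\tau(0)\le\frac2{\mu_0}\le\tau_{\max}\le6\,\bar\tau(0).\tag{8}$$
*The constant $6$ is best possible, even for real rational plants of order two. Among those plants there are also some with $\tau_{\max}>5.1\,\bar\tau(w_0)$ for every real $w_0<1/2$.*

To compute $\mu_c$, let $\Theta$ be the inner factor of $N$. For a rational plant with zeros $z_l\in\mathbb C_+$, followed by a dead time $h$, it is $e^{-hs}\prod_l(z_l-s)/(\bar z_l+s)$.

**Proposition 3.** *Suppose the unstable poles $p_1,\dots,p_n$ are simple and lie in $\mathbb C_+$, and put $x_j=p_j/\Theta(p_j)$. A number $\gamma>0$ exceeds $\mu_c$ if and only if*
$$\Pi_c(\gamma):=\left[\frac{(\gamma-cp_j)(\gamma-c\bar p_k)-x_j\bar x_k}{p_j+\bar p_k}\right]_{j,k=1}^n\tag{9}$$
*is positive definite. Thus $\mu_c$ is the largest real zero of $\det\Pi_c$.*

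*Proof.* By Pick's theorem [12] and a diagonal congruence, (9) is positive definite if and only if all $\gamma-cp_j$ are nonzero and some $F$ with $\|F\|<1$ satisfies $F(p_j)=x_j/(\gamma-cp_j)$. If (4) holds, then $F=f/\Theta$ is such a function, by (F2).

Conversely, let (9) be positive definite. The function $O=sN/((1+s)\Theta)$ is outer. Let $O_k$ be the outer function with modulus $\min\{1,k|O|\}$ and $O_k(1)>0$. Then $\|O_k\|\le1$, $O_k/O\in\mathcal H_\infty$, and $O_k\to1$ pointwise.

Positive definiteness is an open condition. So for large $k$ there is an $F$ with $\|F\|<1$ and $O_k(p_j)F(p_j)=x_j/(\gamma-cp_j)$. Put $f=\Theta O_kF$ and $T=\gamma f/(s(1+cf))$. Then $T\in N\mathcal H_\infty$ and $T(p_j)=1$, so $T\in\mathcal T(P)$ and (4) holds. ∎

When zeros or dead time make stabilization difficult, the remaining gap closes. Let $\nu:=\mu_0(1/M)$. This number depends only on the unstable poles, and $\nu\le\mu_0$ since $\mathcal T(P)\subset\mathcal T(1/M)$.

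**Theorem 4.** *Under the assumptions of Proposition 3,*
$$\frac4{\mu_0}\,e^{-2\nu/\mu_0}\le\tau_{\max}\le\frac4{\mu_0-c_*\nu}.$$
*In particular, $\mu_0\tau_{\max}\to4$ whenever $\mu_0\to\infty$ with the unstable poles fixed.*

The proofs use freely that replacing $P(s)$ by $P(\gamma s)$ multiplies all delays by $\gamma$ and divides $\mu_c$ by $\gamma$.

## IV. Improving the lower bound using a lead factor

We take a controller satisfying (4) and multiply it by a factor built from $f$. The case $a=0$ of the next proposition is the lower bound in (6).

**Proposition 5.** *Let $a\ge0$, $\gamma>\mu_c(Pe^{-as})$ and $a\gamma\le2(1-c)$. Let $T\in\mathcal T(Pe^{-as})$ and $f$ satisfy (4), and write $T=Ne^{-as}Y$ and $1-T=MX$. For all small $\epsilon>0$, the controller*
$$K_\epsilon=\frac YX\cdot\frac{\gamma+cs+sf}{\gamma+\epsilon s}\tag{10}$$
*stabilizes $P$ for every delay in $[0,\,a+\alpha(c)/\gamma]$.*

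*Proof.* Scale so that $\gamma=1$. Then $sT=f/(1+cf)$. In particular $T\to0$ at infinity, so $X\not\equiv0$. Let $-a\le t\le\alpha(c)$. By (F2), $fe^{-ts}\in\mathcal H_\infty$, and its norm is $\|f\|$. Put
$$G_t=1-T+T(1+cs+sf)e^{-ts}.$$
Since $(1+cf)T=f/s$, we have $(1+cf)G_t=1+F_1+F_2$, where
$$F_1=f\left[c(1+e^{-ts})-\frac{1-e^{-ts}}s\right],\qquad F_2=f^2e^{-ts}$$
belong to $\mathcal H_\infty$. At $s=i\omega$, set $u=fe^{-i\omega t/2}$ and $\psi=|\omega t|/2$. Then
$$F_1=2\kappa u,\qquad F_2=u^2,\qquad \kappa=c\cos\psi-\frac t2\,\frac{\sin\psi}\psi.$$

We claim that $|\kappa|\le1$.

- If $t\le0$, then $|\kappa|\le c+a/2\le1$.
- If $t>0$ and $\psi<\pi$, then $\kappa\le c$, and $\kappa\ge-1$ by (5).
- If $t>0$ and $\psi\ge\pi$, then $t/(2\psi)\le b$ by Lemma 9(c), so $|\kappa|\le c|\cos\psi|+b|\sin\psi|\le1$.

Both roots of $1+2\kappa x+x^2$ therefore lie on the unit circle. Hence $|1+\lambda F_1+\lambda^2F_2|\ge(1-\|f\|)^2$ a.e. on $i\mathbb R$ for $0\le\lambda\le1$. By (F1), $|G_t|\ge(1-\|f\|)^2/2$ in $\mathbb C_+$.

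The controller (10) stabilizes $Pe^{-(a+t)s}$ if
$$G_t^\epsilon=1-T+\frac1{1+\epsilon s}\left(Te^{-ts}+fe^{-ts}\,\frac{c+f}{1+cf}\right)$$
is a unit. Both $T$ and $Te^{-ts}$ are $O(1/|s|)$ uniformly in $t$, and $|c+f|\le|1+cf|$. So there is an $R$, independent of $t$ and $\epsilon$, such that $|G^\epsilon_t|\ge(1-\|f\|)/2$ for $|s|\ge R$. For $|s|\le R$, $G_t^\epsilon\to G_t$ uniformly in $s$ and $t$ as $\epsilon\to0$. Thus all $G_t^\epsilon$ are units when $\epsilon$ is small. ∎

## V. A matching upper bound

We now transform an arbitrary $T$ that tolerates a delay into one that satisfies a norm bound. The first step replaces the delay by another function. The following lemma extends the argument of [5] to irrational plants and controllers, and is proved in Appendix B.

**Lemma 6.** *Suppose $T$ tolerates $\tau>0$. Let $\Delta_\lambda(s)$ be continuous on $[0,1]\times(\bar{\mathbb C}_+\cup\{\infty\})$ and analytic in $s\in\mathbb C_+$. Assume that*

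1. *$\Delta_0=1$ and $|\Delta_\lambda|\le1$;*
2. *$|\Delta_\lambda(\infty)|<1$ for $\lambda>0$;*
3. *$\Delta_\lambda(i\omega)\in\{e^{-i\omega t}:0\le t\le\tau\}$ for $|\omega|<2\pi/\tau$.*

*Then $1+T(\Delta_\lambda-1)$ is a unit for every $\lambda$.*

**Proposition 7.** *Suppose some $T\in\mathcal T(P)$ tolerates $\tau=1$. Let $c\in[0,1)$ and $\beta=\beta(c)$. Then there is a $\tilde T\in\mathcal T(P)$ such that $f=s\tilde T/(\beta-cs)$ satisfies $\|f\|\le1$ and $f/s\in N\mathcal H_\infty$.*

*Proof. Step 1: a substitute for the delay.* Using the principal square root, put
$$g=\sqrt{\beta^2+b^2s^2},\qquad \delta_\lambda=\frac{g+1-\lambda-\lambda s}{g+1-\lambda+\lambda s},\qquad0\le\lambda\le1.$$
We have $\Re g>0$ in $\mathbb C_+$, and $g/s\to b$ at infinity. On the axis, $g(i\omega)$ is positive for $|\omega|<\beta/b$, and otherwise it is a nonnegative multiple of $i\omega$. The denominator of $\delta_\lambda$ therefore never vanishes in $\bar{\mathbb C}_+$. Thus $\delta_\lambda$ is jointly continuous, with $\delta_\lambda(\infty)=(b-\lambda)/(b+\lambda)$. Also $|\delta_\lambda|\le1$ on the axis, and hence in $\mathbb C_+$.

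For $|\omega|<\beta/b$,
$$\delta_\lambda(i\omega)=e^{-i\eta_\lambda},\qquad \eta_\lambda=2\arctan\frac{\lambda\omega}{g(i\omega)+1-\lambda}\in(-\pi,\pi).\tag{11}$$
Since $\beta\ge4$ and $\beta/b\ge2\pi$, Lemma 9(e) gives
$$g(i\omega)\ge4\sqrt{1-\omega^2/(4\pi^2)}\ge\omega\cot(\omega/4),\qquad|\omega|<2\pi.$$
Hence $|\eta_\lambda|\le|\omega|/2$ there, and Lemma 6 applies to $\Delta_\lambda=\delta_\lambda^2$. Taking square roots along the path, we obtain a norm-continuous path of units $q_\lambda$ with
$$q_\lambda^2=1+T(\delta_\lambda^2-1),\qquad q_0=1.$$
Write $\delta=\delta_1$, $q=q_1$ and $E=1-T+T\delta+q$. Direct expansion gives
$$E\,(q-1+T-T\delta)=T(1-T)(1-\delta)^2,\tag{12}$$
$$E\,(E-2T\delta)=(1-T)(1+q)^2,\tag{13}$$
$$E\,(1-q)=T(1-\delta)(\delta+q).\tag{14}$$

*Step 2: $E$ is a unit.* Suppose $E(s_k)\to0$. By the Arzelà–Ascoli theorem we may assume that $T(s_k)\to w$, and that $\delta_\lambda(s_k)\to d_\lambda$ and $q_\lambda(s_k)\to r_\lambda$ uniformly in $\lambda$. The limits are continuous in $\lambda$, with
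$$r_\lambda^2=1+w(d_\lambda^2-1)\ne0,\qquad r_0=d_0=1.$$
By (12), one of three cases occurs.

- If $w=0$, then $r_\lambda\equiv1$, so $E(s_k)\to2$.
- If $w=1$, then $r_\lambda\equiv d_\lambda$, so $E(s_k)\to2r_1\neq0$.
- If $d_1=1$, then $s_k\to0$, because $1-\delta=2s/(g+s)$. Then $d_\lambda\equiv r_\lambda\equiv1$, so $E(s_k)\to2$.

Each case is a contradiction.

*Step 3: the new interpolant.* Put $\tilde T=2T\delta/E$. By (13), $1-\tilde T=(1-T)(1+q)^2/E^2$, so $\tilde T\in\mathcal T(P)$. Since $\delta=(\beta^2-c^2s^2)/(g+s)^2$,
$$f=\frac{s\tilde T}{\beta-cs}=\frac{2s(\beta+cs)}{(g+s)^2}\,\frac TE.$$
Thus $f\in\mathcal H_\infty$ and $f/s\in N\mathcal H_\infty$. On the axis, $|\beta+cs|^2=|\delta||g+s|^2$. Together with (14), this gives $|f|^2|\delta+q|^2=|\delta||1-q|^2$. It remains to prove that
$$|\delta||1-q|^2<|\delta+q|^2\quad\text{a.e. on }i\mathbb R.\tag{15}$$

*Step 4: proof of (15).* For almost every $\omega$, the functions $T$ and $q_\lambda$ with rational $\lambda$ have nontangential limits at $i\omega$. By norm continuity all $q_\lambda$ then have such limits, and these depend continuously on $\lambda$. Fix such an $\omega$.

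First let $0<|\omega|<\beta/b$, and put $v_\lambda=q_\lambda e^{i\eta_\lambda/2}$. By (11),
$$v_\lambda^2=\cos\eta_\lambda+i(1-2T)\sin\eta_\lambda,$$
and this is never zero. If it were negative for some $\lambda$, then $i(1-2T)$ would be real. The whole path $v_\lambda^2$ would then be real and would pass through zero, since $v_0=1$. So $v_\lambda$ never meets the imaginary axis, and $\Re v_1>0$. As $|\delta|=1$, inequality (15) follows from
$$|\delta+q|^2-|1-q|^2=4\cos(\eta_1/2)\,\Re v_1>0.$$

Next let $|\omega|>\beta/b$. Then $\delta=-d$ with $0<d<1$. Since $|\omega|>2\pi$, Lemma 10 gives $\Re T<1/2$. Hence
$$|q|^2\ge\Re(q^2)=1-(1-d^2)\Re T>\tfrac12(1+d^2)\geq d.$$
Therefore $|q-d|^2-d|1-q|^2=(1-d)(|q|^2-d)>0$, which is (15). ∎

**Lemma 8.** *Let $T\in\mathcal T(P)$, $\gamma>0$ and $-1<c<1$. Suppose $f=sT/(\gamma-cs)$ satisfies $\|f\|\le1$ and $f/s\in N\mathcal H_\infty$. Then some $\hat T\in\mathcal T(P)$ has $s\hat T=\gamma f/(1+cf)$.*

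*Proof.* The function $1+cf$ is a unit, so $\hat T:=\gamma f/(s(1+cf))\in N\mathcal H_\infty$. Moreover $1-\hat T=(1-T)/(1+cf)\in M\mathcal H_\infty$. ∎

Proposition 7 and Lemma 8 show that $\mu_c\le\beta(c)$ whenever the delay $1$ is tolerated. Scaling gives the upper bound in (6).

## VI. Sharpness and comparison with the constant shift

### A. Proof of Theorem 4

Let $\Gamma=[1/(p_j+\bar p_k)]$, $\Lambda=\operatorname{diag}(p_j)$ and $\Xi=\operatorname{diag}(x_j)$. Use the submultiplicative norm $\|Z\|_\Gamma=\|\Gamma^{-1/2}Z\Gamma^{1/2}\|_2$. By Proposition 3, a positive $\gamma$ exceeds $\mu_c$ if and only if $\gamma I-c\Lambda$ is invertible and $\|(\gamma I-c\Lambda)^{-1}\Xi\|_\Gamma<1$. In particular $\mu_0=\|\Xi\|_\Gamma$ and $\nu=\|\Lambda\|_\Gamma$.

Thus $\gamma>\mu_c$ implies $\mu_0\le\gamma+c\nu$. Conversely, $\gamma>\mu_0+c\nu$ implies $\gamma>\mu_c$, by the Neumann series. Hence
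$$|\mu_c-\mu_0|\le c\nu,\tag{16}$$
and the upper bound follows from (6) with $c=c_*$.

Moreover $\mu_0(Pe^{-as})=\|e^{a\Lambda}\Xi\|_\Gamma\le e^{a\nu}\mu_0$. So Proposition 5 applies with $c=0$, $\gamma=\mu_0e^{2\nu/\mu_0}$ and $a=2/\gamma$. It gives $\tau_{\max}\ge4/\gamma$. ∎

### B. Sharpness in Theorem 1

For $P=(s-z)/(s-1)$ and $z\to1$, we have $\mu_0=(z+1)/|z-1|\to\infty$. By Theorem 4 and (16), $\mu_c\tau_{\max}\to4$.

Next consider
$$P_\epsilon(s)=\frac{(s-\epsilon)^2+9}{(s-\epsilon)^2+1},\qquad\epsilon\downarrow0.\tag{17}$$
Here $|\Theta(\epsilon\pm i)|\to1$, so $2\epsilon\,\Pi_c(\gamma)\to(\gamma^2-b^2)I$. Hence $\mu_c\to b$ for every $c$. The lower bounds in (6) and Lemma 9(c) give $\liminf\tau_{\max}\ge2\pi$, and (7) gives $\limsup\tau_{\max}\le2\pi$. Thus
$$\tau_{\max}(P_\epsilon)\to2\pi\tag{18}$$
and $\mu_c\tau_{\max}\to2\pi b$. Together, the two families show that $\beta(c)$ is optimal.

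For $P=1/(s-1)$ we have $\mu_c=1+c$. Letting $c\to1$ in (6) recovers the bound $\tau_{\max}\le2$ of [5]. So $\alpha(c)=2(1+c)$ is attained when $c\le1/2$. The case $c>1/2$ is treated in Appendix C. ∎

### C. Proof of Theorem 2

*The first inequality.* Suppose (3) holds with $w_0=0$, and scale so that $\tau=1$. By (2), $\phi_1^{-2}\le1/4+1/\omega^2$, so
$$f=\frac{sT}{1+s/2}\quad\text{satisfies}\quad\|f\|\le1.\tag{19}$$
Lemma 8 with $\gamma=1$ and $c=-1/2$ gives a $\hat T\in\mathcal T(P)$ with $\|s\hat T\|\le2$. Undoing the scaling, $\bar\tau(0)\le2/\mu_0$. The second inequality in (8) is part of (7).

*The third inequality.* Suppose the delay $1$ is tolerated, and let $w_0=0$. As a function of $v=(2\pi/\omega)^2$, the weight $\phi_{1/6}^{-2}$ equals
$$\chi(v)=\begin{cases}\dfrac1{4\sin^2\!\big(\pi/(6\sqrt v)\big)},&v\ge1/9,\\[2mm] 1/4,&v\le1/9.\end{cases}$$
The function $1/\sin^2x-1/x^2$ is a power series in $x^2$ with positive coefficients, and $\chi'(1/9)=0$. Therefore $\chi$ is convex. We also have $\chi(1)=1$ and $\chi'(1)=\pi\sqrt3/6<1$.

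Choose $c$ so that $b^2=\pi\sqrt3/6$. Then $\beta=2\pi b\in(4,6)$, and $c^2+b^2v$ is the tangent to $\chi$ at $v=1$. The function $\tilde T$ of Proposition 7 thus satisfies
$$|\tilde T(i\omega)|^2\le c^2+\beta^2/\omega^2=c^2+b^2v\le\phi_{1/6}(\omega)^{-2}.$$

Let $\tau<1/6$. On $0<|\omega|\le6\pi$, the ratio $\phi_\tau/\phi_{1/6}$ has supremum less than one. For $|\omega|\ge6\pi$, we have $|\tilde T|^2\phi_\tau^2\le4(c^2+b^2/9)<0.78$. So (3) holds, and $\bar\tau(0)\ge1/6$. Scaling completes the proof of (8).

*Sharpness of $6$.* Use the plants (17), with $p=\epsilon+i$ and $z=\epsilon+3i$. Condition (3) requires
$$|(1-w_0)W_\tau(p)|<1,\qquad|w_0W_\tau(z)|<1.\tag{20}$$
Since $\log|W_\tau|$ is the Poisson integral of $\log\phi_\tau$, we have $|W_\tau(p)|\to\phi_\tau(1)$ and $|W_\tau(z)|\to\phi_\tau(3)$. If $w_0=0$ and $\tau>\pi/3$, then $\phi_\tau(1)>1$. Hence $\limsup\bar\tau(0)\le\pi/3$, and (18) shows that $6$ is optimal.

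*Arbitrary real shifts.* Fix $\tau\in(\arccos\frac13,\frac\pi2)$. Then $\tau>1$, $y_\tau(3)=0$ and $y_\tau(1)^2<1/2$. Choose $\rho_0\in(0,1/4)$ with $y_\tau(1)^2<\rho_0+1/4$. We show that, for small $\epsilon$, (20) fails for all $\rho>0$ at once.

- On $0<\rho\le\rho_0$, the quantity $|w_0W_\tau(z)|$ decreases in $\rho$. At $\rho_0$ it tends to $(1/2-\rho_0)/\rho_0>1$.
- On $\rho_0\le\rho\le1$, we have $|(1-w_0)W_\tau(p)|^2\to(\rho+1/2)^2/(\rho^2+y_\tau(1)^2)>1$. The convergence is uniform, since $|\partial_\rho\log\phi_\tau|\le1/\rho_0$.
- For $\rho\ge1$, we have $\phi_\tau(\omega)\ge|\rho+1/(i\omega)|^{-1}$, so $|W_\tau(p)|\ge|\rho+1/p|^{-1}$. If $\epsilon<1/8$, then $|\rho+1/p|^2\le\rho^2+2\rho\epsilon+1<(\rho+1/2)^2$.

Hence $\limsup_{\epsilon\to0}\sup_{w_0}\bar\tau(w_0)\le\arccos\frac13$. The claim follows from (18), since $2\pi/\arccos\frac13=5.104\ldots$. ∎

## VII. Numerical example

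Suppose the only unstable pole is a simple real pole $p>0$, and put $\theta=|\Theta(p)|$. Then $\mu_c=p(c+1/\theta)$. Apply Proposition 5 with $c=1/2$, $\gamma=4/\tau$ and $a=\tau/4$, and let $c\to1$ in the upper bound of (6). This gives
$$x\le p\,\tau_{\max}\le\frac{4\theta}{1+\theta},\qquad\text{where }x>0\text{ solves}\quad x\left(\frac12+\frac{e^{x/4}}\theta\right)=4.$$
For comparison, (19) implies $p\,\bar\tau(0)\le2\theta/(2-\theta)$.

For $P=(s-2)/(s-p)$, the range $p>2$ was left open in [1]. There we obtain the following values, rounded outward.

| $p$ | $\bar\tau(0)$ at most | $\tau_{\max}$ at least | $\tau_{\max}$ at most |
|---|---|---|---|
| 2.5 | 0.048 | 0.153 | 0.160 |
| 3 | 0.075 | 0.209 | 0.223 |
| 4 | 0.100 | 0.233 | 0.250 |

For $P=e^{-hs}/(s-p)$ we have $\theta=e^{-ph}$. The supremal length of a delay interval $[h,h+\tau]$ on which one controller stabilizes $1/(s-p)$ is therefore asymptotic to $4e^{-ph}/p$ as $h\to\infty$.

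On a particular plant, a well-tuned shift $w_0$ may give a larger lower bound than (7). By Theorem 1, neither this method nor any other can exceed $2.966/\mu_{c_*}$ by more than 35%.

## VIII. On the control implementation

If $P$ is real, then $T$ can be replaced by $\frac12\big(T(s)+\overline{T(\bar s)}\big)$, because $\mathbb D_c$ is convex and symmetric about the real axis. The controller (10) is then real. The bounds on $\tau_{\max}$ thus remain valid for real plants when only real controllers are admitted.

Suppose also that $P$ is rational and satisfies the assumptions of Proposition 3. In the proof of that proposition, $F$ can be chosen rational. The function $O_k$ can be replaced by
$$(1+s/k)^{-r}\prod_\zeta\frac{s-\zeta}{s-\zeta+1/k},$$
where $r$ is the relative degree of $P$ and $\zeta$ runs over the zeros of $O$ on $i\mathbb R$, with multiplicity. Then (10) with $a=0$ is a proper real rational controller. So every margin below $\alpha(c)/\mu_c$ is achieved without approximating an irrational weight. We make no claim about the other robustness margins of this controller.

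## IX. Conclusions and future directions

For scalar plants satisfying the standing assumption, one disc constraint on $sT$ determines the maximum delay margin within a factor $1.35$. The corresponding factor for the unshifted test of [1] is exactly $6$.

Two constants are not determined here. The worst-case factor for the best real constant shift lies between $5.1$ and $6$. For $c>1/2$, we have not decided whether $\alpha(c)$ can be increased when only real plants are admitted.

## Appendix

### A. Elementary inequalities

Let $h_c(\psi)=2\psi(1+c\cos\psi)/\sin\psi$, so that $\alpha(c)=\inf h_c$.

**Lemma 9.**

*(a) For $c\le1/2$, $\alpha(c)=2(1+c)$.*

*(b) Let $0<\psi<\pi$. If*
$$c=\frac{\sin\psi-\psi\cos\psi}{\psi-\sin\psi\cos\psi},\qquad\text{then}\qquad\alpha(c)=h_c(\psi)=\frac{2\psi^2\sin\psi}{\psi-\sin\psi\cos\psi}.$$
*Every $c\in(1/2,1)$ arises in this way.*

*(c) $\sup_c\alpha(c)/b=2\pi$.*

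*(d) $\alpha(c_*)>2.966$.*

*(e) For $|\omega|<2\pi$, $\omega\cot(\omega/4)\le4\sqrt{1-\omega^2/(4\pi^2)}$.*

*Proof.* Regard $\sigma=\sin\psi/\psi=\int_0^1\cos(t\psi)\,dt$ as a function of $u=\cos\psi$. Then
$$\sigma'(u)=\int_0^1\frac{t\sin t\psi}{\sin\psi}\,dt.$$
This increases with $\psi$, because $x\cot x$ decreases on $(0,\pi)$. So $\sigma$ is concave in $u$, with $\sigma(1)=1$ and $\sigma'(1)=1/3$.

(a) Concavity gives the Cusa–Huygens inequality $\sigma\le(2+u)/3$. For $c\le1/2$ the right side is at most $(1+cu)/(1+c)$. Hence $h_c\ge2(1+c)=h_c(0+)$.

(b) The stated $c$ lies in $(0,1)$ and makes $h_c'(\psi)=0$. The concave function $\sigma(u)-2(1+cu)/h_c(\psi)$ then has a double zero at $\cos\psi$, so it is nonpositive. Thus $\psi$ minimizes $h_c$. Finally, $c$ tends to $1/2$ as $\psi\to0$ and to $1$ as $\psi\to\pi$.

(c) Taking $\cos\psi=-c$ gives $\alpha(c)\le2\psi b\le2\pi b$. Conversely, $1+c\cos\psi\ge b\sin\psi$ by the Cauchy–Schwarz inequality. So $\alpha(c)\ge2\psi b$ for the pairs in (b). Now let $\psi\to\pi$.

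(d) In (b), $\psi=2.15$ gives $c=0.772\ldots>c_*$ and $\alpha(c)=2.966\ldots$. The function $\alpha$ is concave, being an infimum of affine functions, and $\alpha(1/2)=3$. The claim follows.

(e) Put $a_j=1-\omega^2/(2\pi j)^2$. This sequence is positive and concave, so $a_{j-1}a_{j+1}\le a_j^2$. The product formulas for sine and cosine give
$$\left(\frac\omega4\cot\frac\omega4\right)^2=a_1\prod_{k\ge1}\frac{a_{2k-1}a_{2k+1}}{a_{2k}^2}\le a_1.\qquad∎$$

### B. Replacing the delay

For $\zeta\in i\mathbb R\cup\{\infty\}$, let $C(\zeta)$ be the set of limits of $T(s_k)$ along sequences $s_k\to\zeta$ in $\mathbb C_+$.

**Lemma 10.** *Suppose $T$ tolerates $\tau>0$. Then $\Re w<1/2$ for $w\in C(i\omega)$ and $|\omega|\ge2\pi/\tau$. Moreover $\Re w\le1/2$ for $w\in C(\infty)$.*

*Proof.* Since each $D_t$ is a unit,
$$1+w(e^{-i\omega t}-1)\ne0\qquad\text{for }w\in C(i\omega),\ 0\le t\le\tau.\tag{21}$$
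For $|\omega|\ge2\pi/\tau$ the exponentials cover the unit circle, so $C(i\omega)$ misses the line $\Re w=1/2$. Each point $i\omega$ with $\omega\ge2\pi/\tau$ is therefore the center of an open half disc in $\mathbb C_+$ on which $\Re T\neq1/2$. The union $U$ of these half discs is connected, so $\Re T-1/2$ has constant sign on $U$.

Suppose the sign is positive. Then $|1-w|<|w|$ on all the corresponding sets $C(i\omega)$. After shrinking the half discs, $|e^{\tau s}(1-T)|<|T|$ on $U$. Thus
$$e^{\tau s}D_\tau=T\,\big(1+e^{\tau s}(1-T)/T\big)$$
is a product of two functions with positive real part on $U$. It follows that $\Im(\log D_\tau+\tau s)$ is bounded on $U$. So $\Im\log D_\tau(i\omega)=-\tau\omega+O(1)$ for almost every $\omega\geq2\pi/\tau$.

On the other hand, $\log D_\tau$ has bounded real part. By the $L^2$ bound for conjugate functions [12], its boundary function is integrable against $d\omega/(1+\omega^2)$. This is a contradiction, so the sign is negative. Negative frequencies are treated in the same way.

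The statement at infinity follows from the Poisson formula for $\Re T$, since the harmonic measure of a bounded interval tends to zero as $s\to\infty$. ∎

*Proof of Lemma 6.* The equation $1+w(\Delta-1)=0$ implies $|1-w|=|w||\Delta|$. This is impossible if $\Re w<1/2$ and $|\Delta|\le1$, and also if $\Re w\le1/2$ and $|\Delta|<1$. By Lemma 10 and (21), $1+w(\Delta_\lambda(\zeta)-1)$ therefore has no zero on the compact set of triples $(\lambda,\zeta,w)$ with $w\in C(\zeta)$. Its modulus has a positive minimum there, and (F1) applies. ∎

### C. Sharpness of $\alpha(c)$ for $c>1/2$

We use an all-pass substitution in the manner of [5], [7]. Let $\psi$ correspond to $c$ as in Lemma 9(b), write $\alpha=\alpha(c)$, and put
$$m:=c+\cos\psi=\frac{\sin^3\psi}{\psi-\sin\psi\cos\psi}>0.$$
Take $P=1/(s-p)$ with $1/p=c+e^{-i\psi}=m-i\sin\psi$. Then $p\in\mathbb C_+$. By Proposition 3, $\mu_c$ is the unique positive root of $|\gamma/p-c|=1$, so $\mu_c=1$. It suffices to show that no $T\in\mathcal T(P)$ tolerates $\alpha$. Suppose one does.

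For $0<|\omega|<2\pi/\alpha$, a number $(Z-1)/(Z+1)$ lies on the arc $\{e^{-i\omega t}:0<t\le\alpha\}$ exactly when $i\omega Z$ is real and at least $\omega\cot(\omega\alpha/2)$. The latter function is concave on $|\omega|<2\pi/\alpha$. At $\omega_0=2\psi/\alpha=\sin\psi/(1+c\cos\psi)$ it has value $(1-\omega_0\sin\psi)/m$ and slope $-\sin\psi/m$. Hence
$$\omega\cot(\omega\alpha/2)\le\frac{1-\omega\sin\psi}m,\qquad|\omega|<2\pi/\alpha.\tag{22}$$

Set $\Delta_0=1$, and for $0<\lambda\le1$ put
$$Z_\lambda=\frac{1+is\sin\psi}{ms}+\frac{1-\lambda}\lambda\cdot\frac{1+\sqrt{s^2+(2\pi/\alpha)^2}}s,\qquad\Delta_\lambda=\frac{Z_\lambda-1}{Z_\lambda+1}.$$
Both terms of $Z_\lambda$ have nonnegative real part, so $|\Delta_\lambda|\le1$. Also $\Re Z_\lambda(\infty)>0$ for $\lambda<1$. The function $\lambda s(Z_\lambda+1)/(1+s)$ extends continuously and without zeros to $[0,1]\times(\bar{\mathbb C}_+\cup\{\infty\})$, so $\Delta_\lambda$ is jointly continuous. Condition 3 of Lemma 6 follows from (22).

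Applied on subintervals $[0,\lambda]$, Lemma 6 shows that $1+T(\Delta_\lambda-1)$ has no zeros in $\mathbb C_+$ for $\lambda<1$. These functions converge uniformly to $1+T(\Delta_1-1)$. The limit tends to $1$ as $s\to0$. It vanishes at $p$, because $T(p)=1$ and $Z_1(p)=1$. This contradicts Hurwitz's theorem. ∎
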